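# The Average Bit Cost of Error Feedback: An Isoperimetric Data-Rate Theorem for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) below one bit per model entry relies on error feedback. Its convergence analyses need a bound on the residual, the accumulated difference between computed and reconstructed updates. In this paper, the number of bits that such a bound costs on one uplink is determined up to universal constants. The model has time-averaged mean squared residual, variable-length messages, shared randomness and unlimited computation. First, an online vector quantizer is constructed that competes with any prescribed finite offline code for the entire training trajectory. Apart from a logarithmic overhead per round, it loses a factor of 2 in both rate and squared residual, or a factor of 4 when the updates react to earlier reconstructions. Second, for updates confined to any symmetric convex body $\mathcal G$, the optimal rate is characterized by a single-round geometric quantity, up to universal factors and an additive constant. When the root-mean-square residual $r$ is at least the radius of $\mathcal G$, this quantity is $\chi(\mathcal G)/r$, where $\chi$ is a Cheeger-type isoperimetric constant. For compressible updates, it follows that sparsification with per-round index coding loses a logarithmic factor. A convergence bound is also derived for smooth non-convex losses with unbiased stochastic gradients in $\mathcal G$, with no assumption on the compression errors.

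## I. Introduction

Federated learning (FL) trains a model at a parameter server (PS) from updates computed by many devices [1]. Uplinks are slow relative to the size of the model, so recent designs spend much less than one bit per entry. For example, FedVQCS [2] combines sparsification, compressed sensing and vector quantization to operate at 0.1 bit per entry. At this rate, even an ideal quantizer leaves $2^{-0.2}\approx 87\%$ of the energy of an IID Gaussian update untransmitted. Such designs use *error feedback*: what is not delivered in one round is kept in a residual and offered again later.

The residual enters the convergence bound directly. The analysis in [2] assumes that the sparsification residual is bounded and that the reconstruction error is small (its Assumption 3). This leaves a basic question open. Given what is known about the updates, such as approximate sparsity or low rank, how small can the residual be made with a given number of bits?

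### A. Prior Works

Error feedback was introduced for distributed training in [3] and analyzed in [4], [5]. These analyses start from a compressor that captures a fixed fraction of each vector's energy, and they derive an upper bound on the residual. The total compression error was proposed as a design objective in [6], within the family of sparsifiers. Information-theoretic studies of quantized compressed sensing and sparse aggregation, such as [7], [8], treat a single round. A single round does not determine the residual, because sums of sparse updates become dense and the bits of several rounds can be pooled.

Keeping the residual small amounts to tracking an integrator over a rate-limited link. Data-rate theorems in control give converses for this problem through volume or entropy growth [9], [10], and related arguments have been applied to quantized gradient methods [11], [12]. Matching schemes are known in cases such as scalar systems, Gaussian disturbances and high rate. To our knowledge, none is known for a general disturbance set far below one bit per dimension. The loss due to causality has been bounded for stationary Gaussian sources by means of an additive Gaussian test channel [13]. For individual sequences, the schemes in [14], [15] compete with reference schemes that themselves have zero or limited delay. Our reference code may see the whole future.

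Our construction uses several known tools: the relation between relative entropy and filtering error [16]–[18], progressive mixture estimation [19], the Poisson functional representation [20], [21], and a bound relating mutual information to packings [22]. The constant $\chi$ is a second-moment variant of the anisotropic Cheeger constant [23].

### B. Contributions

Our results concern average rate and mean squared residual, with shared randomness and no limit on computation. They are as follows.

- We show that online error feedback is within constant factors of offline compression. Given any finite code for whole trajectories, our quantizer attains twice its rate and twice its squared error, plus a logarithmic overhead per round. The factor is four for updates that depend on earlier reconstructions. No stationarity or Gaussianity is assumed.

- We determine the optimal rate of one uplink for every symmetric convex class of updates and every residual level, up to universal factors and an additive constant. The constants depend on neither the dimension nor the class. The converse also holds for encoders that know all updates in advance.

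- We evaluate the answer for ellipsoids, $\ell_q$ balls with $1\le q\le2$, compressible vectors and the nuclear-norm ball. For compressible vectors, the residual must grow with the dimension at a fixed number of bits. A sparsifier that names $S'$ of $N$ coordinates in every round loses a further factor of order $\ln(N/S')$.

- We prove a convergence bound for $K$ devices with a smooth loss and independent unbiased stochastic gradients in the class. Compression enters this bound only through $\chi(\mathcal G)$, the rate and $K$.

We do not claim that the constants or the dependence on $K$ are optimal. The converse concerns the residual, not the optimization error.

Sec. II introduces the model, and Sec. III describes the quantizer. Sec. IV states the optimality and convergence results. Sec. V evaluates them for specific classes, and Sec. VI concludes. The longer proofs are in the appendices.

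## II. System Model

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal B$ is its unit ball in $\mathbb R^N$. Information is measured in nats, so a binary string $m$ with $j$ bits has length $|m|=j\ln2$. We consider one uplink until Sec. IV-C.

### A. FL with Error Feedback

In round $t\in\{1,\dots,T\}$, the device computes an update $g_t\in\mathbb R^N$. The *trajectory* is $x=(x_1,\dots,x_T)$, where $x_t=g_1+\dots+g_t$. The PS forms an estimate $\hat x_t$ and sets the model to $w_{t+1}=w_1-\gamma\hat x_t$. With $x_0=\hat x_0=0$, the *residual* is

$$\Delta_t=x_t-\hat x_t=\Delta_{t-1}+g_t-(\hat x_t-\hat x_{t-1}).$$

This is the usual error-feedback recursion, with every kind of error included.

An *online scheme* operates as follows. After $g_t$ is computed, fresh shared randomness $\xi_t$ is drawn. The device sends a string $m_t$ from a prefix-free set, and this set may depend on $\xi_1,\dots,\xi_t$ and the earlier messages. The PS computes $\hat x_t$ from $(\xi_s,m_s)_{s\le t}$. The *rate* and the *mean squared residual* are

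$$\frac1T\sum_{t=1}^T\mathbb E|m_t|\qquad\text{and}\qquad\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|^2 .$$

A source of updates is *open-loop* if it is independent of the shared randomness. It is *closed-loop* if $g_t$ may depend on everything that happened before round $t$. FL sources are closed-loop, since gradients are evaluated at the current model.

### B. Key Challenge

Let $\mathcal G\subset\mathbb R^N$ be a symmetric convex body, that is, a compact convex set with nonempty interior and $\mathcal G=-\mathcal G$. Let $\mathcal X_T\subset\mathbb R^{NT}$ be the set of trajectories whose updates all lie in $\mathcal G$. We define two rates for each $r>0$.

- $b_{\rm on}(r)$ is the infimum of all $b$ with the following property. For every large $T$, some online scheme has rate at most $b$ and mean squared residual at most $r^2$ for every closed-loop source in $\mathcal G$.
- $b_{\rm off}(r)$ is defined in the same way for *offline* schemes. Here the encoder sees the whole trajectory and sends one prefix-free string, using arbitrary shared randomness. The guarantee is required only for each fixed $x\in\mathcal X_T$.

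Clearly $b_{\rm off}\le b_{\rm on}$. The difficulty is that different parts of $\mathcal G$ are best described on different time scales. Some directions must be reported at once, while others should be accumulated for many rounds. An online encoder must serve all these scales without knowing which deviations will persist.

## III. Proposed Trajectory Quantizer

### A. Overview

A *reference code* is a finite set $\mathcal Y\subset\mathbb R^{NT}$ of trajectories with lengths $\ell(y)$ satisfying $\sum_y e^{-\ell(y)}\le1$. The device and the PS both maintain weights $\pi_t$ on $\mathcal Y$, starting from $\pi_0(y)\propto e^{-\ell(y)}$. In each round, they draw a codebook from the prediction given by these weights. The device selects a codeword so that the quantization error is exactly Gaussian. A parameter $\mu>0$ sets the variance of this error.

### B. Compression at the Device

We use the following known result.

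**Lemma 1 ([20], [21]):** Let $P\ll Q$ and $f=dP/dQ$. Let $c_1,c_2,\dots$ be IID with law $Q$, and let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Then $J=\arg\min_j\tau_j/f(c_j)$ satisfies $c_J\sim P$ and $\mathbb E[J\mid c_J]\le1+f(c_J)$.

**Procedure 1 (round $t$):**

1. Both sides use $\xi_t$ to generate $(c_j,\tau_j)_{j\ge1}$ for $Q_t=\sum_y\pi_{t-1}(y)\,\mathcal N\big(y_t,\tfrac1{2\mu}I\big)$.
2. The device applies Lemma 1 with $P_t=\mathcal N\big(x_t,\tfrac1{2\mu}I\big)$ and sends the index $J_t$ in the Elias delta code [24].
3. Both sides set $Y_t=c_{J_t}$ and $\pi_t(y)\propto\pi_{t-1}(y)e^{-\mu\|Y_t-y_t\|^2}$.
4. The PS outputs $\hat x_t$ as given in (1).

### C. Reconstruction at the PS

For $s\ge0$ and $u\in\mathbb R^N$, define

$$\psi_t(s,u)=\frac{\sum_y\pi_{t-1}(y)\,y_t\,e^{\langle y_t,u\rangle-s\|y_t\|^2/2}}{\sum_y\pi_{t-1}(y)\,e^{\langle y_t,u\rangle-s\|y_t\|^2/2}} .$$

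With $\zeta\sim\mathcal N(0,I)$, the PS outputs

$$\hat x_t=\frac1{2\mu}\int_0^{2\mu}\mathbb E_\zeta\,\psi_t\Big(s,\;sY_t+\sqrt{s\big(1-\tfrac s{2\mu}\big)}\,\zeta\Big)\,ds. \tag{1}$$

This is an average of posterior means over all signal-to-noise ratios up to the actual one.

**Remark 1 (Communication overhead):** The messages have variable length. Suppose that the link carries $b$ nats per slot and that training waits for each message. A scheme of rate $b'$ then completes $T$ rounds in at most $T(1+b'/b)$ slots on average.

**Remark 2 (Comparison with FedVQCS):** FedVQCS feeds back only the sparsification error and uses the same codebook in every round. Procedure 1 has no sparsification step. Prior knowledge about the updates enters through $\mathcal Y$, and the codebook adapts to what the PS has learned. The procedure is not computationally efficient in general.

## IV. Optimality and Convergence Analysis

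The cost of prefix coding is expressed through

$$\mathsf L(u)=u+2\ln(4+3u)\le3u+3 .$$

### A. Online versus Offline Compression

**Theorem 1:** Fix a finite reference code, $\mu>0$, and a source with finite second moments. Let $y^\star\in\mathcal Y$ be any measurable function of the whole trajectory such that $\mathbb E\,\ell(y^\star)\le TR$ and $\mathbb E\|x-y^\star\|^2\le TD$. Put

$$\Gamma=\begin{cases}R+\mu D,&\text{for an open-loop source},\\ \big(\sqrt R+\sqrt{\mu D}\big)^2,&\text{for a closed-loop source}.\end{cases}$$

Then Procedure 1 has rate at most $\mathsf L(\Gamma)$ and mean squared residual at most $\Gamma/\mu$. In particular, for $R,D>0$ and $\mu=R/D$, these bounds are $(\mathsf L(2R),2D)$ in open loop and $(\mathsf L(4R),4D)$ in closed loop.

*Proof:* See Appendix A. ∎

The overhead $\mathsf L(u)-u$ is paid once per round, not once per entry. It is therefore negligible when the rate is a fixed fraction of a bit per entry and $N$ is large.

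### B. Optimal Rate for a Convex Class

Let $\|u\|_*=\max_{g\in\mathcal G}\langle g,u\rangle$ and $\varrho=\max_{g\in\mathcal G}\|g\|$. Define

$$\chi(\mathcal G)=\inf_p\;\Big(\int\|z\|^2p(z)\,dz\Big)^{1/2}\int\|\nabla p(z)\|_*\,dz, \tag{2}$$

where $p$ ranges over smooth, compactly supported probability densities. The product is unchanged when $p$ is dilated. Moreover, $\chi(a\mathcal G)=a\chi(\mathcal G)$ for $a>0$, and $\chi(\mathcal G)>0$ by Lemma 4 below.

When $p$ approximates the uniform density on a smooth set $A$, the second factor approximates the derivative of $\ln\operatorname{vol}(A+\tau\mathcal G)$ at $\tau=0$. Thus $\chi$ measures how slowly an uncertainty set of a given size can be made to grow under the updates. The next two lemmas show that this growth rate is both sufficient and necessary.

**Lemma 2:** If $\rho>0$ and $T\ge\rho/\chi(\mathcal G)$, then $\mathcal X_T$ can be covered by at most $\exp(7T\chi(\mathcal G)/\rho)$ balls of radius $\rho\sqrt T$.

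*Proof:* See Appendix B. ∎

**Lemma 3:** Let $\mu,\lambda>0$ satisfy $\lambda^{3/2}/\sqrt\mu+2\varrho\lambda<\chi(\mathcal G)$. Then there is a lattice $\mathbb L=\delta\mathbb Z^N$ such that, for all $\varphi:\mathbb L\to[0,\infty)$ and all $c\in\mathbb R^N$,

$$\sum_{z\in\mathbb L}\max_{g\in\mathcal G\cap\mathbb L}\varphi(z-g)\;\ge\;e^\lambda\sum_{z\in\mathbb L}\varphi(z)e^{-\mu\|z-c\|^2}. \tag{3}$$

*Proof:* See Appendix C. ∎

Let $M(\mathcal G,\rho)$ be the largest size of a subset of $\mathcal G$ with pairwise distances greater than $\rho$. Define

$$\Psi(r)=\ln M(\mathcal G,6r)+\frac{\chi(\mathcal G\cap6r\mathcal B)}{r}.$$

**Theorem 2:** For every $N$, every symmetric convex body $\mathcal G\subset\mathbb R^N$ and every $r>0$, the following hold.

(a) The online rate satisfies

$$\frac{\chi(\mathcal G)}{3(r+\varrho)}\;\le\;b_{\rm on}(r)\;\le\;\mathsf L\Big(\frac{56\,\chi(\mathcal G)}r\Big).$$

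(b) With universal constants $c_1,c_2>0$,

$$c_1\big(1+\Psi(r)\big)\;\le\;1+b_{\rm off}(r)\;\le\;1+b_{\rm on}(r)\;\le\;c_2\big(1+\Psi(r)\big).$$

*Proof:* See Appendix D. ∎

Part (a) settles the regime $r\ge\varrho$, in which the residual is at least as large as an update. Part (b) covers all $r$. Its first term is the single-round cost of describing an update to accuracy $6r$. Its second term is the cost of preventing the remaining errors from accumulating.

### C. Convergence Rate Analysis

Now $K$ devices minimize $F=\frac1K\sum_kF_k$, and device $k$ computes one stochastic gradient $g_{k,t}$ at $w_t$ in each round. We make the following assumptions.

**Assumption 1:** $F$ is $\beta$-smooth, and $F(w_1)-\inf F\le F_0$ for some $F_0>0$.

**Assumption 2:** Given the past, the $g_{k,t}$ are independent, with means $\nabla F_k(w_t)$ and $\mathbb E\|g_{k,t}-\nabla F_k(w_t)\|^2\le\sigma^2$.

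**Assumption 3:** Almost surely, $g_{k,t}\in\mathcal G$ for all $k$ and $t$.

Each device runs Steps 1–3 of Procedure 1 with independent shared randomness. Following the aggregate-then-recover idea of [2], the PS averages the decoded codewords and applies Steps 3–4 to the average.

**Theorem 3:** Under Assumptions 1–3, let $b\ge28/T$ and $\bar r=56\chi(\mathcal G)/(bK^{1/3})$. The reference codes, $\mu$ and $\gamma$ can be chosen so that every device has rate at most $\mathsf L(b)$ and

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(w_t)\|^2\le3\sqrt{\frac{\beta F_0\sigma^2}{KT}}+4\Big(\frac{\beta F_0\bar r}T\Big)^{2/3}+\frac{4\beta F_0}T .$$

*Proof:* See Appendix E. ∎

The first term has the order of uncompressed SGD. The dimension does not appear except through $\chi(\mathcal G)$ and $\sigma$.

## V. Examples and Comparison with Sparsification

**Lemma 4:** If $\mathcal G\supseteq W\mathcal B$ for a positive definite matrix $W$, then $\chi(\mathcal G)\ge\frac38\operatorname{tr}W$.

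*Proof:* Given $p$, let $a=2(\int\|z\|^2p)^{1/2}$, so that $p$ has mass at least $3/4$ in $a\mathcal B$. The Lipschitz field $u(z)=Wz/\max(\|z\|,a)$ takes values in $\mathcal G$. Its divergence is $\operatorname{tr}W/a$ inside $a\mathcal B$ and is nonnegative outside. Hence

$$\int\|\nabla p\|_*\ge-\int\langle\nabla p,u\rangle=\int p\operatorname{div}u\ge\frac{3\operatorname{tr}W}{4a}.$$

Multiplying by $a/2$ gives the claim. ∎

**Corollary 1:** For each class in Table I, $\frac38A\le\chi(\mathcal G)\le2A$. For all $r\ge r_0$,

$$\frac A{16r}\le b_{\rm on}(r)\le\mathsf L\Big(\frac{112A}r\Big).$$

**Table I.** Classes of updates.

| Class $\mathcal G$ | $A$ | $r_0$ |
|---|---|---|
| Ellipsoid with semi-axes $a_1\ge\dots\ge a_N>0$ | $\sum_ia_i$ | $a_1$ |
| Unit $\ell_q$ ball, $1\le q\le2$ | $N^{3/2-1/q}$ | $N^{1/2-1/q}$ |
| $\mathcal G_S=\{g:\lVert g\rVert\le1,\ \lVert g\rVert_1\le\sqrt S\}$, $1\le S\le N$ | $\sqrt{SN}$ | $\sqrt{S/N}$ |
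| Unit nuclear-norm ball of $n\times n$ matrices | $n^{3/2}$ | $n^{-1/2}$ |

*Proof:* By truncation and smoothing, Gaussian and Laplace densities may be used in (2).

- For the ellipsoid, a Gaussian with variances $a_i$ along the axes gives $\chi\le\sum_ia_i$.
- For the next two classes, take $p\propto e^{-\|z\|_1}$. Its second moment is $2N$, and $\nabla\ln p$ is a sign vector, whose norm $\|\cdot\|_*$ is at most $N^{1-1/q}$ or $\sqrt S$, respectively.
- For matrices, take the standard Gaussian, whose expected operator norm is at most $2\sqrt n$.

The last three classes contain $r_0\mathcal B$, and $A=Nr_0$ for them. Lemma 4 therefore gives $\chi\ge\frac38A$ in all four cases. The upper bound on the rate follows from Theorem 2(a). For the lower bound, apply Theorem 2(a) and Lemma 4 to the ellipsoid itself or to the inscribed ball $r_0\mathcal B$. ∎

The class $\mathcal G_S$ contains all $S$-sparse unit vectors. For it, the optimal product of rate and root-mean-square residual is of order $\sqrt{SN}$, for rates from a constant up to a small multiple of $N$. Compressibility therefore helps, but it does not give a dimension-free residual. We next compare this with sparsification.

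**Proposition 1:** Suppose that $\hat x_t-\hat x_{t-1}$ has at most $S'\le N/2$ nonzero entries in every round. Let $g_t=g$ for all $t$, where all entries of $g$ have the same magnitude. Then, for large $T$, the root-mean-square residual is at least $N\|g\|/(12S')$.

*Proof:* Let $\tau=\lfloor N/(2S')\rfloor\ge N/(4S')$. In any $\tau$ rounds, at least $N/2$ entries of $\hat x$ do not change. Hence $\|\Delta_{t+\tau}-\Delta_t\|^2\ge\tau^2\|g\|^2/2$, and so $\|\Delta_{t+\tau}\|^2+\|\Delta_t\|^2\ge\tau^2\|g\|^2/4$. Averaging over $t$ gives a mean squared residual of at least $(1-\tau/T)\tau^2\|g\|^2/8$. ∎

The proposition applies in particular to the sparsification residual in [2]. In $\mathcal G_S$, we may take $\|g\|=\sqrt{S/N}$. Consider a sparsifier that spends $\ln\binom N{S'}\ge S'\ln(N/S')$ nats on its support in each round. Its product of rate and residual is at least $\sqrt{SN}\ln(N/S')/12$. By Corollary 1, the factor $\ln(N/S')$, familiar from compressed sensing, is unnecessary under error feedback.

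## VI. Conclusion

We have characterized the average number of bits needed to keep the mean squared error-feedback residual small on one uplink. With shared randomness and unlimited computation, online coding is within constant factors of offline coding, apart from a logarithmic overhead. For symmetric convex classes, both costs are determined by a packing number and an isoperimetric constant, up to universal factors and an additive constant. Open directions include efficient implementations, a hard limit on the length of each message, the best constants, and the optimal dependence on the number of devices.

## Appendix A: Proof of Theorem 1

Let $d_t=D_{\rm KL}(P_t\|Q_t)$. Conditionally on the past and on $x_t$, Lemma 1 gives $Y_t=x_t+W_t/\sqrt{2\mu}$ with $W_t\sim\mathcal N(0,I)$. We bound the rate and the residual in terms of $d_t$, and then bound $\sum_t\mathbb Ed_t$.

*1) Rate:* With $f=dP_t/dQ_t$, Lemma 1 and Jensen's inequality give, conditionally,

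$$\mathbb E\ln J_t\le\mathbb E_{P_t}\ln(1+f)=d_t+\mathbb E_{P_t}\ln(1+1/f)\le d_t+\ln2 .$$

The Elias delta code has length at most $\ln J+2\ln(1+\log_2J)+\ln2$, which is increasing and concave in $\ln J$. The rate is therefore at most $\mathsf L\big(\frac1T\sum_t\mathbb Ed_t\big)$.

*2) Residual:* Keep the same conditioning. Let $U_s=sx_t+B_s$ for a standard Brownian motion $B$, and realize $Y_t$ as $U_{2\mu}/(2\mu)$. Put

$$Z_s=\sum_y\pi_{t-1}(y)e^{\langle y_t,U_s\rangle-s\|y_t\|^2/2},\qquad\psi_s=\psi_t(s,U_s).$$

Itô's formula gives $d\ln Z_s=\langle\psi_s,dU_s\rangle-\frac12\|\psi_s\|^2ds$, and $\psi_s$ is bounded because $\mathcal Y$ is finite. Since $\ln f(Y_t)=\langle x_t,U_{2\mu}\rangle-\mu\|x_t\|^2-\ln Z_{2\mu}$, we obtain

$$d_t=\frac12\int_0^{2\mu}\mathbb E\|x_t-\psi_s\|^2\,ds .$$

Given $Y_t$, the vector $U_s$ has law $\mathcal N\big(sY_t,s(1-\frac s{2\mu})I\big)$. Thus (1) equals $\frac1{2\mu}\int_0^{2\mu}\mathbb E[\psi_s\mid Y_t]\,ds$. Jensen's inequality now gives

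$$\mu\,\mathbb E\|\Delta_t\|^2\le\mathbb Ed_t .$$

*3) Total divergence:* Let $q$ be the density of $\mathcal N(0,\frac1{2\mu}I)$. The weight update gives

$$\prod_tQ_t(Y_t)=\sum_y\pi_0(y)\prod_tq(Y_t-y_t).$$

Keep only the term $y^\star$ and use $\pi_0(y)\ge e^{-\ell(y)}$. This yields

$$\sum_t\mathbb Ed_t=\mathbb E\ln\prod_t\frac{q(Y_t-x_t)}{Q_t(Y_t)}\le\mathbb E\big[\ell(y^\star)+\mu\|x-y^\star\|^2+\Xi(y^\star)\big], \tag{4}$$

where $\Xi(y)=\sqrt{2\mu}\sum_t\langle x_t-y_t,W_t\rangle$.

In open loop, the $W_t$ are independent of $x$. Hence $\mathbb E\,\Xi(y^\star)=0$, and (4) is at most $T\Gamma$.

In closed loop, fix $\theta>0$. For each fixed $y$, conditioning successively on the rounds gives $\mathbb E\exp(\theta\Xi(y)-\theta^2\mu\|x-y\|^2)=1$. Therefore

$$\mathbb E\exp\big(\theta\Xi(y^\star)-\theta^2\mu\|x-y^\star\|^2-\ell(y^\star)\big)\le\sum_ye^{-\ell(y)}\le1 .$$

By Jensen's inequality, $\mathbb E\,\Xi(y^\star)\le T(\theta\mu D+R/\theta)$. Optimizing over $\theta$ again bounds (4) by $T\Gamma$. ∎

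Steps 2 and 3 use only the conditional Gaussian law of $Y_t$. They do not depend on how $Y_t$ was produced.

## Appendix B: Proof of Lemma 2

Write $\chi=\chi(\mathcal G)$, and let $h$ denote differential entropy. By dilating a near-optimal density in (2), choose $p$ such that

$$v:=\int\|z\|^2p=\frac{\rho^2}9,\qquad\frac{3\chi}\rho\le H:=\int\|\nabla p\|_*\le\frac{3.1\chi}\rho .$$

Let $Z\sim p$ be independent of everything else.

*1) One update adds at most $H$ to the smoothed entropy:* Let $(X,G)$ take finitely many values $(x^i,g^i)$ with probabilities $a_i$, where $g^i\in\mathcal G$. We claim that

$$h(X+G+Z)\le h(X+Z)+H. \tag{5}$$

Define

$$q_\tau=\sum_ia_i\,p(\cdot-x^i-\tau g^i),\qquad j_\tau=\sum_ia_ig^i\,p(\cdot-x^i-\tau g^i).$$

Then $\partial_\tau q_\tau=-\operatorname{div}j_\tau$ and $j_\tau(z)\in q_\tau(z)\mathcal G$. For $\eta>0$, integration by parts gives

$$\frac d{d\tau}\int\big[\eta\ln\eta-(q_\tau+\eta)\ln(q_\tau+\eta)\big]=-\int\frac{\langle j_\tau,\nabla q_\tau\rangle}{q_\tau+\eta}\le\int\|\nabla q_\tau\|_*\le H .$$

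Integrating over $\tau\in[0,1]$ and letting $\eta\to0$ proves (5).

*2) The information in a noisy trajectory:* Let $X=(X_1,\dots,X_T)$ be uniform on a set of $M$ points of $\mathcal X_T$ with pairwise distances greater than $\rho\sqrt T$. Put $\mu=H/v$, and let $Y$ be $X$ plus independent $\mathcal N(0,\frac1{2\mu}I)$ noise. Write $Y^t=(Y_1,\dots,Y_t)$ and $\Phi_t=h(X_t+Z\mid Y^t)$, with $\Phi_0=h(Z)$. The chain rule gives

$$I(X_t;Y_t\mid Y^{t-1})=I(X_t+Z;Y_t\mid Y^{t-1})+I(X_t;Y_t\mid X_t+Z,Y^{t-1}).$$

The first term equals $h(X_t+Z\mid Y^{t-1})-\Phi_t$. Applying (5) conditionally on $Y^{t-1}$ bounds it by $\Phi_{t-1}+H-\Phi_t$. The second term is at most the expected divergence from $\mathcal N(X_t,\frac1{2\mu}I)$ to $\mathcal N(X_t+Z,\frac1{2\mu}I)$, which is $\mu v=H$. Summing over $t$ and using $\Phi_T\ge h(Z)$, we get

$$I(X;Y)\le2TH. \tag{6}$$

*3) From information to covering:* Let $q_x$ be the density of $Y$ given $X=x$. As in [22], compare the true posterior with the one proportional to $q_x(Y)^{1/2}$, and then apply Jensen's inequality. This gives

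$$I(X;Y)\ge-\mathbb E\ln\frac1M\sum_{x'}\Big(\frac{q_{x'}(Y)}{q_X(Y)}\Big)^{1/2}\ge-\mathbb E\ln\frac1M\sum_{x'}e^{-\mu\|X-x'\|^2/4}\ge-\ln\Big(\frac1M+e^{-9TH/4}\Big).$$

Since $TH\ge3$, we have $e^{-9TH/4}\le\frac12e^{-2TH}$. Together with (6), this yields $M\le2e^{2TH}\le e^{7T\chi/\rho}$, where the last step uses $T\chi/\rho\ge1$. A maximal separated set is a cover, which proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Choose $\varepsilon\in(0,1)$ so small that $\lambda'=\lambda+\varepsilon$ and $\mu'=\mu/(1+\varepsilon)$ satisfy

$$\frac{\lambda'^{3/2}}{(1-\varepsilon)\sqrt{\mu'}}+2\varrho\lambda'<\chi(\mathcal G). \tag{7}$$

Put $\delta'=\delta(1+\sqrt N/2)$. Choose $\delta$ so small that $[-\delta,\delta]^N\subseteq\varepsilon\mathcal G$ and $\mu\delta'^2\le\varepsilon^2$.

By monotone convergence, it suffices to treat finitely supported $\varphi$. Suppose that (3) fails for such a $\varphi$ and some $c$. We construct a density that contradicts (7).

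Let $[z]$ be the lattice point nearest to $z$, with ties broken by half-open cubes. Let $\kappa$ be a smooth probability density supported in $\delta\mathcal B$. For $\tau\in[0,1]$, define

$$f_\tau=\kappa*\sup_{g\in\tau(1-\varepsilon)\mathcal G}\varphi([\,\cdot-g]),\qquad\omega(z)=e^{-\mu'\|z-c\|^2},\qquad m(\tau)=\int f_\tau\,\omega .$$

For $g\in(1-\varepsilon)\mathcal G$, we have $[z]-[z-g]\in\mathcal G\cap\mathbb L$. Hence $\int f_1$ is at most $\delta^N$ times the left side of (3). Also, $\mu'(a+\delta')^2\le\mu a^2+\varepsilon$ for every $a\ge0$, so

$$m(0)\ge e^{-\varepsilon}\delta^N\sum_z\varphi(z)e^{-\mu\|z-c\|^2}.$$

The failure of (3) therefore implies

$$m(1)\le\int f_1\le e^{\lambda'}m(0). \tag{8}$$

The function $m$ is positive and nondecreasing. By (8), there is $\tau\in(0,1)$ at which $m$ is differentiable and $m'(\tau)\le\lambda'm(\tau)$.

Convexity of $\mathcal G$ gives $f_{\tau+\eta}(z)\ge f_\tau(z-\eta g)$ for all $g\in(1-\varepsilon)\mathcal G$ and small $\eta>0$. Letting $\eta\downarrow0$ and using Fatou's lemma, we obtain

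$$m'(\tau)\ge(1-\varepsilon)\int\|\nabla f_\tau\|_*\,\omega .$$

Now let $p=f_\tau\omega/m(\tau)$, which is a smooth, compactly supported density. Jensen's inequality and (8) give

$$\mu'\int\|z-c\|^2p\le\ln\int\frac p\omega=\ln\frac{\int f_\tau}{m(\tau)}\le\lambda' .$$

Since $\|\nabla\omega(z)\|_*\le2\mu'\varrho\|z-c\|\omega(z)$, it follows that

$$\int\|\nabla p\|_*\le\frac{\lambda'}{1-\varepsilon}+2\varrho\sqrt{\mu'\lambda'} .$$

Using $p(\cdot+c)$ in (2) bounds $\chi(\mathcal G)$ by the left side of (7), a contradiction. ∎

## Appendix D: Proof of Theorem 2

*1) Upper bound in (a):* Use the cover of Lemma 2 with $\rho=r/2$ as the reference code, with equal lengths. Then $R=14\chi(\mathcal G)/r$ and $D=r^2/4$ are valid for every source in $\mathcal G$. Apply the closed-loop case of Theorem 1 with $\mu=R/D$.

*2) Lower bound in (a):* Fix $\mu$, $\lambda$ and $\mathbb L$ as in Lemma 3, and fix an online scheme. Let $\mathsf h$ denote a public history, consisting of the shared randomness and the messages so far. For $z\in\mathbb L$, set $V_T=0$ and define backwards

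$$U_t(z,\mathsf h)=\mathbb E_\xi\inf_m\Big[|m|+\mu\|z-\hat x_t(\mathsf h,\xi,m)\|^2+V_t\big(z,(\mathsf h,\xi,m)\big)\Big],$$

$$V_{t-1}(z,\mathsf h)=\max_{g\in\mathcal G\cap\mathbb L}U_t(z+g,\mathsf h).$$

Here $m$ ranges over the prefix-free set used in that round. The infimum is countable and the maximum is finite, so these functions are measurable. Consider the closed-loop source that always picks a maximizing $g$. By backward induction, whatever the encoder does,

$$\mathbb E\sum_t\big(|m_t|+\mu\|\Delta_t\|^2\big)\ge V_0(0).$$

To bound $V_0(0)$, define

$$A_t=\sup_{\mathsf h}\sum_{z\in\mathbb L}e^{-V_t(z,\mathsf h)-\mu\|z-\hat x_t(\mathsf h)\|^2}.$$

Apply Jensen's inequality to $e^{-U_t}$, and bound the supremum over $m$ by a sum. Kraft's inequality then gives $\sum_ze^{-U_t(z,\mathsf h)}\le A_t$ for every $\mathsf h$.

The function $\varphi=e^{-V_{t-1}(\cdot,\mathsf h)}$ satisfies $\varphi(z-g)\le e^{-U_t(z,\mathsf h)}$ for all $g\in\mathcal G\cap\mathbb L$. Lemma 3 with $c=\hat x_{t-1}(\mathsf h)$ thus yields $e^\lambda A_{t-1}\le A_t$. Moreover,

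$$A_0\ge e^{-V_0(0)},\qquad A_T\le\Theta:=\sup_c\sum_{z\in\mathbb L}e^{-\mu\|z-c\|^2}<\infty,$$

and $\Theta$ does not depend on $T$. Hence $V_0(0)\ge\lambda T-\ln\Theta$.

Now let $b>b_{\rm on}(r)$. Letting $T\to\infty$ shows that $b+\mu r^2\ge\lambda$ for every $\lambda$ allowed in Lemma 3. Consequently, $\lambda_0=b+\mu r^2$ satisfies $\chi(\mathcal G)\le\lambda_0^{3/2}/\sqrt\mu+2\varrho\lambda_0$. The choice $\mu=b/(2r^2)$ gives

$$\chi(\mathcal G)\le\tfrac{3\sqrt3}2\,br+3\varrho b\le3b(r+\varrho).$$

*3) Upper bound in (b):* Let $\mathcal G'=\mathcal G\cap6r\mathcal B$. In each round, send the nearest point of a maximal $6r$-separated subset of $\mathcal G$. This takes at most $\ln M(\mathcal G,6r)+\ln2$ nats. The remainder of the update lies in $2\mathcal G\cap6r\mathcal B\subseteq2\mathcal G'$. By (a), the sum of the remainders can be tracked with root-mean-square residual $r$ at rate $\mathsf L(112\chi(\mathcal G')/r)$.

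*4) Lower bound in (b):* Let $b>b_{\rm off}(r)$. Given the shared randomness, the expected length of a prefix-free message is at least its entropy. We use this fact twice.

First, let the $g_t$ be IID and uniform on a largest $6r$-separated subset of $\mathcal G$. Decode $g_t$ as the point nearest to $\hat x_t-\hat x_{t-1}$. An error requires $\|\Delta_t-\Delta_{t-1}\|>3r$, so the average error probability is at most $4/9$. Fano's inequality and the independence of the $g_t$ give

$$\ln M(\mathcal G,6r)\le2b+2\ln2. \tag{9}$$

Second, let $x$ be uniform on a maximal subset $\mathcal Y\subset\mathcal X_T$ with pairwise distances greater than $4r\sqrt T$. Nearest-point decoding fails with probability at most $1/4$. Fano's inequality gives $\ln|\mathcal Y|\le2Tb$ for large $T$.

By maximality, $\mathcal Y$ is a reference code with $R=2b$ and $D=16r^2$. Theorem 1 therefore gives $b_{\rm on}(8r)\le\mathsf L(8b)$. This bound also holds for the smaller class $\mathcal G'$, whose radius is at most $6r$. Applying (a) to $\mathcal G'$ yields

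$$\chi(\mathcal G')/r\le42\,\mathsf L(8b). \tag{10}$$

Adding (9) and (10) completes the proof. ∎

## Appendix E: Proof of Theorem 3

Let $\rho=28\chi(\mathcal G)/b$. Each device uses the cover of Lemma 2 with parameter $\rho$, so $R=b/4$ and $D=\rho^2$, and it sets $\mu=R/D$. By Theorem 1, its rate is at most $\mathsf L(b)$.

The average trajectory $\bar x$ lies in $\mathcal X_T$ by convexity. Given the past and the current gradients, the average of the $K$ codewords has law $\mathcal N(\bar x_t,\frac1{2K\mu}I)$. For this average, the PS uses the parameter $K\mu$ and the cover with parameter $\rho K^{-1/3}$. That cover has $R'=RK^{1/3}$ and $D'=\rho^2K^{-2/3}$, so $R'/D'=K\mu$. Steps 2 and 3 of Appendix A show that $\bar\Delta_t=\bar x_t-\hat x_t$ satisfies

$$\frac1T\sum_t\mathbb E\|\bar\Delta_t\|^2\le4D'=\bar r^2 .$$

The rest is the virtual-sequence argument of [4], [5]. Let $\tilde w_t=w_1-\gamma\bar x_{t-1}$, so that $w_t-\tilde w_t=\gamma\bar\Delta_{t-1}$. We use smoothness, Assumption 2 and the inequality $-\langle u,u'\rangle\le-\frac34\|u'\|^2+\|u-u'\|^2$. For $\gamma\le1/(2\beta)$, they give

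$$\mathbb EF(\tilde w_{t+1})\le\mathbb EF(\tilde w_t)-\frac\gamma2\mathbb E\|\nabla F(w_t)\|^2+\beta^2\gamma^3\mathbb E\|\bar\Delta_{t-1}\|^2+\frac{\beta\gamma^2\sigma^2}{2K}.$$

Summing over $t$, we obtain

$$\frac1T\sum_t\mathbb E\|\nabla F(w_t)\|^2\le\frac{2F_0}{\gamma T}+\frac{\beta\gamma\sigma^2}K+2\beta^2\gamma^2\bar r^2 .$$

The theorem follows with

$$\gamma=\min\Big\{\frac1{2\beta},\ \sqrt{\frac{F_0K}{\beta\sigma^2T}},\ \Big(\frac{F_0}{\beta^2\bar r^2T}\Big)^{1/3}\Big\}.\qquad∎$$
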